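# The Price of Dependent Data in Quantitative Statistical Robustness of Distributionally Robust Optimization Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kantorovich bounds of Xu and Zhang for the statistical robustness of distributionally robust optimization (DRO) models require independent and identically distributed data. We study the term $\Delta_N$ that must be added when the $N$ observations are dependent, for symmetric Lipschitz estimators such as DRO optimal values. For every random sequence with finite first moments in a complete separable metric space, we bound $\Delta_N$ by the speed at which randomly weighted averages of the one-step conditional laws approach a reference law. This bound needs no densities, stationarity or mixing. For uniformly ergodic Lipschitz recursions in $[0,1]^k$ with a bounded stationary density and noise of dimension $q<k-2$, we show that $\Delta_N$ has exact order $N^{-1/(k-q)}$. For stationary Markov chains in the cube whose trajectories admit geometrically contracting couplings in both time directions, the law of two consecutive observations determines $\Delta_N+N^{-1/2}$ up to a factor $O(\log^2N)$.

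**Keywords.** DRO models, quantitative statistical robustness, dependent data, Kantorovich metric, online transportation

## 1 Introduction

Given observations $\xi=(\xi^1,\dots,\xi^N)$ in a metric space $(\Xi,d)$ with empirical distribution $Q_N$, a data-driven DRO model returns the value

$$\vartheta(Q_N):=\inf_{x\in X}\ \sup_{P'\in\mathcal B(Q_N,r)}\mathbb E_{P'}[f(x,\cdot)],\tag{1.1}$$

where $\mathcal B(Q_N,r)$ is a ball in the Kantorovich metric $\mathsf{dl}_K$. If $f$ is $L$-Lipschitz in its second argument, the estimator $T_N(\xi)=\vartheta(Q_N)$ is symmetric in the observations and satisfies

$$|T_N(\xi)-T_N(\tilde\xi)|\le\frac LN\sum_{t=1}^Nd(\xi^t,\tilde\xi^t).\tag{1.2}$$

Building on Guo and Xu [10], Xu and Zhang [18] show that (1.2) implies

$$\mathsf{dl}_K\big(P^{\otimes N}\circ T_N^{-1},\,Q^{\otimes N}\circ T_N^{-1}\big)\le L\,\mathsf{dl}_K(P,Q).\tag{1.3}$$

Here the real data are independent and identically distributed (iid) with law $P$, and the perceived data are iid with law $Q$. They leave open what happens when the data are not iid.

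We will see that the missing term is

$$\Delta_N(\xi,P):=\inf\mathbb E\,\mathsf{dl}_K(Q_N,P_N),\tag{1.4}$$

where $P_N$ is the empirical distribution of an iid sample from $P$ and the infimum is over couplings of the two samples. This is the average distance by which the observations must be moved to become, as an unordered collection, exactly iid. The following example shows the difficulty.

**Example 1.1 (Lagged observations)** Let $Z_{t+1}=G(Z_t,\dots,Z_{t-k+1},\eta^t)\in[0,1]$ be a stationary autoregression with iid innovations $\eta^t$. Suppose that $G$ is Lipschitz in its first $k$ arguments, uniformly in the last. Suppose also that the conditional density of $Z_{t+1}$ on $[0,1]$ lies between two positive constants. A regression model is trained on the vectors $\xi^t=(Z_t,\dots,Z_{t-k+1})$.

For $k\ge2$, consecutive observations share a coordinate value. This has probability zero in an iid sample with the same marginal law. The two samples therefore have mutually singular laws even after shuffling, and at least $\lfloor N/2\rfloor$ points must be moved. Nevertheless, we will obtain $\Delta_N=O(N^{-1/2})$ for $k=2$, and $\Delta_N\asymp N^{-1/(k-1)}$ for $k\ge4$.

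Earlier work offers three ways to handle dependence. The first couples two processes observation by observation, as in Papantoni-Kazakos and Gray [15] and Boente et al. [5]. It does not use the symmetry of the estimator, and the resulting distance between a stationary dependent process and an iid process does not tend to zero.

The second compares each empirical distribution with its limit. Zähle [19] proves qualitative robustness under strong mixing in this way. The estimates of Fournier and Guillin [9] give $\Delta_N=O(N^{-1/k})$ for suitably mixing data in $[0,1]^k$, $k\ge3$. This argument cannot do better when $P$ has a density, however weak the dependence. Ambiguity sets designed for general data processes are studied by Fang et al. [8].

The third is closest to ours and uses densities. The soft local times of Popov and Teixeira [17] extract a dependent sequence from a Poisson process, and Haghtalab et al. [11] embed a sequence with bounded conditional densities in a larger iid sample. De Bernardini et al. [3] compare the unordered sample of a Markov chain with a regular transition density to an iid sample in total variation. Han and Niles-Weed [12] prove $\chi^2$ bounds for shuffled independent observations. These methods do not move the observations, so they cannot capture the behaviour in Example 1.1. The distance (1.4) itself is essentially the point process metric of Barbour and Brown [2].

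This paper makes four contributions.

- First, we bound $\Delta_N$ for an arbitrary sequence with finite first moments in a complete separable metric space (Theorem 2.1). The bound involves only averages of the one-step conditional laws, and its constant is universal. The proof combines soft local times with an online transportation algorithm.

- Second, we derive rates for mixing data in $[0,1]^k$. If the conditional laws have correlation dimension at least $q$, the dimension $k$ in the classical rate is replaced by $k-q$ (Theorem 3.1). For Lipschitz recursions with a bounded stationary density and $q$-dimensional noise, this order is exact when $k-q>2$. For Lipschitz recursions with a bounded stationary density and $k\ge3$, we have $\Delta_N=o(N^{-1/k})$ if and only if almost all transition laws are atomless (Theorem 3.2).

- Third, for stationary Markov chains in the cube that contract in both time directions, we determine $\Delta_N+N^{-1/2}$ up to a factor $O(\log^2N)$. The answer is a dual norm of the law of two consecutive observations (Theorem 4.1).

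- Fourth, we extend (1.3) to DRO models with dependent real and perceived data (Theorem 5.1). For mixing data in dimension $k\ge3$ with a bounded density and atomless conditional laws, the radius needed to cover the true distribution is asymptotically the iid radius, including its constant (Proposition 5.1).

Sections 2 to 5 treat these results in turn.

We use the following notation. The space $(\Xi,d)$ is complete and separable, and all laws on it have finite first moments. We write $\mathcal L(\cdot)$ for a law and $\langle\phi,\mu\rangle=\int\phi\,d\mu$. For a signed measure $\mu$ of total mass zero, $\|\mu\|_K$ is the supremum of $\langle\phi,\mu\rangle$ over 1-Lipschitz functions $\phi$. Thus $\mathsf{dl}_K(P,Q)=\|P-Q\|_K$. Constants $c,C$, and those implicit in $\asymp$, may depend on the parameters in the assumptions but not on $N$. When every $\xi^t$ has law $P$, we shorten $\Delta_N(\xi,P)$ to $\Delta_N$.

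## 2 Quantitative statistical robustness without independence

Let $\mathcal T_N$ be the set of symmetric functions on $\Xi^N$ that satisfy (1.2) with $L=1$. For two random samples, put

$$\mathsf D_N(\xi,\tilde\xi):=\sup_{T\in\mathcal T_N}\mathsf{dl}_K\big(\mathcal L(T(\xi)),\mathcal L(T(\tilde\xi))\big).$$

The first lemma shows that $\Delta_N$ is the right correction to (1.3).

**Lemma 2.1** *Let $\xi,\tilde\xi$ have empirical distributions $Q_N,\tilde Q_N$.*

*(i) $\mathsf D_N(\xi,\tilde\xi)=\sup_{T\in\mathcal T_N}|\mathbb ET(\xi)-\mathbb ET(\tilde\xi)|=\inf\mathbb E\,\mathsf{dl}_K(Q_N,\tilde Q_N)$, where the infimum is over couplings.*

*(ii) For all $P,Q$, we have $\mathsf D_N(\xi,\tilde\xi)\le\mathsf{dl}_K(P,Q)+\Delta_N(\xi,P)+\Delta_N(\tilde\xi,Q)$.*

*(iii) If $\xi$ is iid with law $P$ and every $\tilde\xi^t$ has law $Q$, then $\mathsf D_N(\xi,\tilde\xi)\ge\frac13\big(\mathsf{dl}_K(P,Q)+\Delta_N(\tilde\xi,Q)\big)$.*

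**Proof.** By Birkhoff's theorem, the Kantorovich distance between two $N$-point empirical distributions is their least average matching cost. Hence $\mathcal T_N$ consists of the 1-Lipschitz functions of the empirical distribution. This class is closed under composition with 1-Lipschitz real functions, so (i) follows from Kantorovich–Rubinstein duality.

Part (ii) follows from the triangle inequality and (1.3). For (iii), sample means of Lipschitz functions give $\mathsf D_N\ge\mathsf{dl}_K(P,Q)$. The triangle inequality gives $\Delta_N(\tilde\xi,Q)\le\mathsf D_N+\mathsf{dl}_K(P,Q)\le2\mathsf D_N$. ■

Next we describe a deterministic routing rule. Let $\Xi$ be finite, and regard $P(y)$ as the capacity of site $y$. Fix $\theta\in(0,1/4]$. At time $u\in[0,\theta]$, demand arrives at unit rate with distribution $\nu_u$, where $u\mapsto\nu_u$ is a right-continuous step function.

Let $\mu_u(y)$ be the load sent to $y$ by time $u$, and let $A_u:=\{y:\mu_u(y)<P(y)\}$ be the set of open sites. Demand at $x$ is sent to a nearest site $\mathsf s_u(x)\in A_u$, with ties broken by a fixed order. Thus

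$$\mu_u=\int_0^u\nu_v\circ\mathsf s_v^{-1}\,dv\le P.$$

The set $A_u$ is nonempty because the total load is $u<1$. Loads grow linearly between the finitely many times at which a site closes or $\nu_u$ changes. The rule is therefore well defined, and it does not use future demand.

The next lemma is a continuous version of the guarantee for greedy online transportation with extra capacity due to Arndt et al. [1]; see also Kalyanasundaram and Pruhs [13]. We include a short proof.

**Lemma 2.2** *Let $\Gamma:=\int_0^\theta\nu_u\,du$ be the total demand and $\mathsf{cost}:=\int_0^\theta\langle d(\cdot,A_u),\nu_u\rangle\,du$. Then*

$$\mathsf{cost}\le2\|\Gamma-\theta P\|_K,\qquad\|\mu_\theta-\theta P\|_K\le3\|\Gamma-\theta P\|_K.$$

**Proof.** Put $\phi=d(\cdot,A_\theta)$. Since $A_\theta\subset A_u$, we have $\mathsf{cost}\le\langle\phi,\Gamma\rangle$. The routing transports $\Gamma$ to $\mu_\theta$, so $\|\mu_\theta-\Gamma\|_K\le\mathsf{cost}$.

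The function $\phi$ vanishes on $A_\theta$, and $\mu_\theta=P$ outside $A_\theta$. Therefore

$$\langle\phi,P\rangle=\langle\phi,\mu_\theta\rangle\le\langle\phi,\Gamma\rangle+\mathsf{cost}\le2\langle\phi,\Gamma\rangle.$$

It follows that $\langle\phi,\Gamma\rangle\le\|\Gamma-\theta P\|_K+2\theta\langle\phi,\Gamma\rangle$. Since $\theta\le1/4$, this proves the first bound. The triangle inequality gives the second. ■

Now let $\xi^1,\dots,\xi^N$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$, which may contain hidden variables. We call

$$p_t:=\mathcal L(\xi^t\mid\mathcal F_{t-1})$$

the *forecast* at time $t$. Given a reference law $P$, define

$$\kappa_n:=\max_{0\le s\le N-n}\mathbb E\,\mathsf{dl}_K\Big(\sum_{i=1}^nw_i\,p_{s+i},\ P\Big),\tag{2.1}$$

where $(w_1,\dots,w_n)$ is uniform on the probability simplex and independent of the forecasts.

**Theorem 2.1 (Coupling with an iid sample)** *For every adapted sequence, every $P$ and every $N$,*

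$$\Delta_N(\xi,P)\le\frac{1792}{N}\sum_{n=1}^N\kappa_n.\tag{2.2}$$

For iid data with law $P$ and their natural filtration, all $\kappa_n$ vanish. In general, (2.2) replaces the point masses $\delta_{\xi^t}$ in the classical bound by their conditional expectations $p_t$. Averages of forecasts can converge much faster than empirical distributions, even when each forecast is singular with respect to $P$.

The proof works in rounds. Each round uses at most a quarter of the capacity, so Lemma 2.2 applies whatever the order of the forecasts. The unused points are then moved back to law $P$.

**Proof.** *Step 1: reduction to a finite space.* Given $\epsilon>0$, separability provides a finite-valued Borel map $\Xi\to\Xi$ whose mean displacement is at most $\epsilon$ under $P$ and under each $\mathcal L(\xi^t)$. Applying this map changes $\Delta_N$ and each $\kappa_n$ by at most $2\epsilon$. We may therefore assume that $\Xi$ is finite.

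Put $p_{N+1}:=P$ and replace $\mathcal F_t$ by $\sigma(p_1,\xi^1,\dots,\xi^t,p_{t+1})$. This does not change the forecasts.

Let $\mathcal M_n(P)$ be the law of the counting measure of $n$ iid points from $P$. Let $W$ be the Kantorovich distance between laws of $n$-point counting measures, with ground cost $\|\cdot\|_K$. Define $V(0)=0$ and

$$V(n):=\mathbb E\,W\Big(\mathcal L\Big(\sum_{t=N-n+1}^N\delta_{\xi^t}\,\Big|\,\mathcal F_{N-n}\Big),\ \mathcal M_n(P)\Big).$$

These numbers are finite, and $N\Delta_N(\xi,P)\le V(N)$.

*Step 2: one round.* Fix $n\ge1$ and $\theta\in(0,1/4]$. Shift the indices so that the last $n$ observations are numbered $1,\dots,n$, and work conditionally on the resulting $\mathcal F_0$.

Let $U_1<\dots<U_n$ be the order statistics of $n$ iid uniform variables on $[0,1]$, independent of the observations and forecasts. Put $U_0=0$ and $U_{n+1}=1$. Run the routing rule until time $\theta$ with

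$$\nu_u=p_t\quad\text{for }U_{t-1}\le u<U_t.$$

Let $F:=\#\{t\ge1:U_t\le\theta\}$. The measure $R_u:=(P-\mu_u)/(1-u)$ is a probability distribution. For $t\le F$, set $Y^t:=\mathsf s_{U_t-}(\xi^t)$. Given the history at time $\theta$, let $Y^{F+1},\dots,Y^n$ be iid with law $R_\theta$. Here the history at a time $u\in[U_{t-1},U_t)$ consists of $t$, the times $U_1,\dots,U_{t-1}$, and $\mathcal F_{t-1}$.

We claim that $\sum_{t\le n}\delta_{Y^t}$ has law exactly $\mathcal M_n(P)$. Let $n_u$ be the number of the times $U_1,\dots,U_n$ that exceed $u$. Given the history, the next arrival has hazard rate $n_u/(1-u)$, and the arriving observation has law $\nu_u$. For $z:\Xi\to[0,1]$, put

$$\rho_u=\langle z,R_u\rangle,\qquad a_u=\langle z\circ\mathsf s_u,\nu_u\rangle,\qquad \Pi_u=\prod_{t\ge1:\,U_t\le u}z(Y^t),\qquad M_u=\Pi_u\,\rho_u^{\,n_u}.$$

The function $\rho$ is continuous, and $\rho_u'=(\rho_u-a_u)/(1-u)$ except at finitely many times. While $n_u\ge1$, the drift of $M$ between arrivals is therefore

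$$\frac{n_u}{1-u}\,\Pi_u\,\rho_u^{\,n_u-1}(\rho_u-a_u).$$

The mean jump of $M$ at an arrival is $\Pi_u\rho_u^{\,n_u-1}(a_u-\rho_u)$, with all quantities evaluated just before the arrival. Multiplied by the hazard rate, it cancels the drift. When $n_u=0$, the process $M$ is constant. Hence $M$ is a bounded martingale, and

$$\mathbb E\prod_{t\le n}z(Y^t)=\mathbb EM_\theta=M_0=\langle z,P\rangle^n.$$

This is the generating function of $\mathcal M_n(P)$, which proves the claim.

*Step 3: the cost of a round.* By the same hazard rate,

$$\mathbb E\sum_{t\le F}d(\xi^t,Y^t)=\mathbb E\int_0^\theta\frac{n_u}{1-u}\langle d(\cdot,A_u),\nu_u\rangle\,du\le\frac n{1-\theta}\,\mathbb E[\mathsf{cost}].$$

Given the history at time $\theta$ with $F=l$, the remaining observations have their conditional law given $\mathcal F_l$. Couple their counting measure optimally with that of $Y^{l+1},\dots,Y^n$. To bound the cost, pass through $\mathcal M_{n-l}(P)$ and use

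$$W\big(\mathcal M_{n-l}(P),\mathcal M_{n-l}(R_\theta)\big)\le n\,\mathsf{dl}_K(P,R_\theta)=\frac n{1-\theta}\|\mu_\theta-\theta P\|_K.$$

The variable $F$ is binomial with parameters $(n,\theta)$ and is independent of the observations and forecasts. Taking full expectations and applying Lemma 2.2 gives

$$V(n)\le7n\,\mathbb E\|\Gamma-\theta P\|_K+\mathbb EV(n-F).$$

Given $F=l$, the arrival times cut $[0,\theta]$ into $l+1$ pieces whose relative lengths are uniform on the simplex. For $l<n$, the conditional mean of $\|\Gamma-\theta P\|_K$ is thus at most $\theta\kappa_{l+1}$. For $l=n$, the last forecast is $P$, and the first $n$ lengths are again uniform on the simplex after normalization. The conditional mean is then at most $\theta\kappa_n$. Hence

$$V(n)\le7n\theta\,\mathbb E\kappa_{\min(F+1,n)}+\mathbb EV(n-F).\tag{2.3}$$

*Step 4: solving the recursion.* Average (2.3) over $\theta$ uniform on $(0,1/4]$. Then $\mathbb EF=n/8$, and the beta integral gives

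$$\mathbb E[\theta\mathbf 1_{\{F=l\}}]\le4\int_0^1\binom nl\theta^{l+1}(1-\theta)^{n-l}d\theta=\frac{4(l+1)}{(n+1)(n+2)}.$$

Consequently

$$V(n)\le\frac{56}n\sum_{l=1}^nl\kappa_l+\mathbb EV(n-F).$$

Put $B(n):=1792\sum_{l=1}^N\kappa_l\,n/(n+l)$. Then

$$B(n)-\mathbb EB(n-F)\ge1792\sum_{l=1}^N\frac{l\kappa_l\,\mathbb EF}{(n+l)^2}\ge\frac{56}n\sum_{l=1}^nl\kappa_l.$$

If $V\le B$ on $\{0,\dots,n-1\}$, these inequalities give $V(n)-B(n)\le\mathbb P(F=0)\,(V(n)-B(n))$. Since $\mathbb P(F=0)<1$, we get $V(n)\le B(n)$. Induction yields $V(N)\le B(N)$, and (2.2) follows. ■

**Remark 2.1** Averaged forecasts cannot be avoided in a bound of this generality. Let $\pi_1,\pi_2,\dots$ be any finite list of laws on a space of diameter $D>0$. Draw iid labels $i_t$, then draw $y_t$ conditionally independently from $\pi_{i_t}$, and put $\bar\pi=\mathbb E\pi_{i_1}$. Observe $\xi^t=(i_{t+1},y_t)$ in the metric $d(y,y')+2ND\,\mathbf 1_{\{i\ne i'\}}$. With $\mathcal F_t=\sigma(i_1,\xi^1,\dots,\xi^t)$, the forecasts are $\mathcal L(i_1)\otimes\pi_{i_t}$, and

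$$\Delta_N\ge\mathbb E\,\mathsf{dl}_K\Big(\frac1N\sum_{t=1}^N\pi_{i_t},\bar\pi\Big)-\frac DN.$$

To see this, let $\phi$ be an optimal 1-Lipschitz test function for $N^{-1}\sum_t\pi_{i_{t+1}}-\bar\pi$, chosen as a function of the unordered observed labels. The statistic $\langle\phi,N^{-1}\sum_t\delta_{y_t}-\bar\pi\rangle$ belongs to $\mathcal T_N$. Its mean is zero under iid sampling, and at least the stated amount for $\xi$.

## 3 Statistical robustness under mixing

In this section and the next, $\Xi$ is a closed subset of $[0,1]^k$ with the Euclidean metric.

**Assumption 3.1** *The forecasts $p_1,p_2,\dots$ are identically distributed, and $P=\mathbb Ep_1$. There is $\tau<\infty$ such that, for every bounded Borel function $\phi$ and every finite interval $I$ of indices,*

$$\operatorname{Var}\Big(\sum_{t\in I}\langle\phi,p_t\rangle\Big)\le\tau|I|\operatorname{Var}\langle\phi,p_1\rangle.$$

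The assumption holds when $p_t$ is a function of the state of a stationary, uniformly ergodic Markov chain, observed or hidden. Indeed, the maximal correlations of such a chain decay geometrically [6].

### 3.1 Upper bounds

We measure the spread of the forecasts by the condition

$$\mathbb E\,(p_1\otimes p_1)\{(y,y'):\|y-y'\|\le s\}\le As^q\qquad\text{for all }s>0,\tag{3.1}$$

where $0\le q\le k$. It always holds with $q=0$. It holds with $q=k$ when the conditional densities are uniformly bounded. Put

$$\varepsilon_N(m):=\begin{cases}N^{-1/2},&m<2,\\ (\log(eN)/N)^{1/2},&m=2,\\ N^{-1/m},&m>2.\end{cases}$$

**Theorem 3.1 (Reduction of dimension)** *Let Assumption 3.1 hold.*

*(i) Under (3.1), $\Delta_N\le C\varepsilon_N(k-q)$, where $C$ depends only on $k,q,A,\tau$.*

*(ii) If $k\ge3$ and $p_1$ is almost surely atomless, then $\Delta_N=o(N^{-1/k})$.*

**Proof.** We estimate $\kappa_n$ by the Fourier method of Bobkov and Ledoux [4]. Let $I$ be an interval of length $n$. Let $e_t$ be iid standard exponential variables, independent of the forecasts, and put $\mu=\sum_{t\in I}e_t(p_t-P)$. The normalized weights are uniform on the simplex and independent of their sum. The expectation in (2.1) therefore equals $\mathbb E\|\mu\|_K/n$.

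For $j\in\mathbb Z^k$, write $\hat\mu(j)=\int e^{\mathrm ij\cdot y}\mu(dy)$. The weights have mean and variance one, so Assumption 3.1, applied to real and imaginary parts, gives

$$\mathbb E|\hat\mu(j)|^2\le(\tau+1)\,n\,\mathbb E|\hat p_1(j)|^2.$$

The cube embeds isometrically in $\mathbb R^k/2\pi\mathbb Z^k$, and a 1-Lipschitz function $\phi$ extends to this torus with the same constant. Its Fourier coefficients satisfy $\sum_j\|j\|^2|\hat\phi(j)|^2\le1$. Gaussian smoothing with standard deviation $\delta\le1$ changes $\phi$ by at most $\sqrt k\,\delta$. By the Cauchy–Schwarz inequality,

$$\kappa_n\le2\sqrt k\,\delta+\Big(\frac{\tau+1}n\sum_{j\ne0}\frac{e^{-\delta^2\|j\|^2}}{\|j\|^2}\,\mathbb E|\hat p_1(j)|^2\Big)^{1/2}.$$

Put $\omega(s):=\mathbb E\iint e^{-\|y-y'\|^2/(4s^2)}p_1(dy)p_1(dy')$. For $s\le1$, Poisson summation gives

$$\sum_je^{-s^2\|j\|^2}\mathbb E|\hat p_1(j)|^2\le Cs^{-k}\omega(s).$$

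Since $\|j\|^{-2}e^{-\delta^2\|j\|^2}=\int_\delta^\infty2se^{-s^2\|j\|^2}ds$, we obtain

$$\kappa_n\le C\delta+\frac C{\sqrt n}\Big(1+\int_\delta^1s^{1-k}\omega(s)\,ds\Big)^{1/2}.\tag{3.2}$$

Under (3.1), integrating the distribution function of $\|y-y'\|$ gives $\omega(s)\le Cs^q$. The choice $\delta=n^{-1/\max(k-q,2)}$ yields $\kappa_n\le C\varepsilon_n(k-q)$. Theorem 2.1 proves (i).

In case (ii), dominated convergence gives $\omega(s)\to0$ as $s\to0$. The integral in (3.2) is thus $o(\delta^{2-k})$. Taking $\delta=\epsilon n^{-1/k}$ with arbitrary $\epsilon>0$ gives $\kappa_n=o(n^{-1/k})$, uniformly in $N\ge n$. Theorem 2.1 proves (ii). ■

### 3.2 Matching lower bounds

Our lower bounds use a relation that consecutive observations satisfy and independent ones rarely do.

**Lemma 3.1** *Let $(\xi^t)$ be stationary with marginal law $P$, and let $\chi:\Xi^2\to[0,\infty)$. Assume: (a) $|\chi(x,y)-\chi(x',y')|\le\Lambda\|x-x'\|+\|y-y'\|$; (b) $\beta:=\mathbb P\{\chi(\xi^1,\xi^2)=0\}>0$; (c) $(P\otimes P)\{\chi\le s\}\le Bs^m$ for all $s>0$, where $m>0$. Then, for $N\ge2$,*

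$$\Delta_N\ge\frac\beta{4(1+\Lambda)}\Big(\frac\beta{4BN}\Big)^{1/m}.$$

**Proof.** Put $s=(\beta/(4BN))^{1/m}$ and

$$T(\xi):=\frac1N\max_\sigma\sum_{t:\,\sigma(t)\ne t}\big(s-\chi(\xi^t,\xi^{\sigma(t)})\big)_+,$$

where $\sigma$ ranges over permutations. Each observation occurs at most once in each argument of $\chi$, so $T/(1+\Lambda)\in\mathcal T_N$.

For the dependent sample, the cyclic shift gives $\mathbb ET\ge\beta s(N-1)/N\ge\beta s/2$. For an iid sample, summing over all ordered pairs gives $\mathbb ET\le NBs^{m+1}=\beta s/4$. Apply Lemma 2.1(i). ■

**Theorem 3.2 (Exact rates for Lipschitz recursions)** *Assume: (a) $\xi^{t+1}=g(\xi^t,\eta^t)$, $t\ge0$, is stationary, where the innovations $\eta^t\in H$ are iid and independent of $\xi^0$; (b) $g$ is measurable and $g(\cdot,\eta)$ is $\Lambda$-Lipschitz for every $\eta$; (c) Assumption 3.1 holds for the natural filtration; (d) $P$ has a bounded density on $\mathbb R^k$.*

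*(i) Suppose that the noise has dimension $q<k-2$, in the sense that (3.1) holds and every set $g(x,H)$ can be covered by $As^{-q}$ balls of radius $s$ for all $s\in(0,1]$. Then*

$$\Delta_N\asymp N^{-1/(k-q)}\qquad(N\ge2).$$

*(ii) Let $k\ge3$. If $\mathcal L(g(x,\eta^0))$ is atomless for $P$-almost every $x$, then $\Delta_N=o(N^{-1/k})$. Otherwise $\Delta_N\asymp N^{-1/k}$ for $N\ge2$.*

**Proof.** The upper bounds follow from Theorem 3.1, with $q=0$ in the last case.

For the lower bound in (i), apply Lemma 3.1 to $\chi(x,y)=d(y,g(x,H))$. Here $\beta=1$. The covering condition and (d) give $P\{y:\chi(x,y)\le s\}\le Cs^{k-q}$.

For (ii), suppose that atoms occur for a set of $x$ of positive $P$-measure. Then $g(\xi^0,\eta^0)=g(\xi^0,\eta')$ with positive probability, where $\eta'$ is an independent innovation. By Fubini's theorem, the same holds with $\eta'$ replaced by some fixed $\eta_*$. Apply Lemma 3.1 with $\chi(x,y)=\|y-g(x,\eta_*)\|$ and $m=k$. ■

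In Example 1.1, the $k$-step transition density is bounded above and below. The chain is therefore uniformly ergodic, and $P$ has a bounded density. Each forecast has a bounded density on a line segment, so $q=1$. This proves the rates announced there.

The rate $N^{-1/2}$ in Theorem 3.1 cannot be improved in general either. Suppose that the sample mean of a Lipschitz function obeys a central limit theorem with a variance different from the iid variance. Lower semicontinuity of $\mathsf{dl}_K$ under weak convergence then gives $\liminf\sqrt N\Delta_N>0$.

## 4 Statistical robustness under Markov sampling

We now drop all conditions on densities and on the dimension of the noise.

**Assumption 4.1** *The sequence $(\xi^t)$ is a stationary Markov chain with marginal law $P$, kernel $K$ and time-reversed kernel $K^*$. There are $\Lambda\ge1$ and $\gamma\in(0,1)$ such that, for each of the two kernels and all $x,x'\in\Xi$, the trajectories started at $x$ and $x'$ have a coupling whose expected distance after $l$ steps is at most $\Lambda\gamma^l\|x-x'\|$ for every $l\ge0$.*

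This covers reversible chains of positive coarse Ricci curvature in the sense of Ollivier [14]. It also covers singular nonreversible chains, such as Example 1.1 with independent $Z_t$.

Let $\mathcal H_n$ be the set of functions $h:\Xi^2\to\mathbb R$ such that, for all $x,x'$, each of the differences

$$h(x,\cdot)-h(x',\cdot),\qquad h(\cdot,x)-h(\cdot,x')\tag{4.1}$$

has supremum norm at most $\|x-x'\|$ and standard deviation under $P$ at most $\|x-x'\|/\sqrt n$. Define

$$\Theta_n:=\sup_{h\in\mathcal H_n}\big\langle h,\ \mathcal L(\xi^1,\xi^2)-P\otimes P\big\rangle.$$

For $i\le N$ we have $\sqrt{i/N}\,\mathcal H_i\subset\mathcal H_N$. Hence

$$\Theta_i\le\sqrt{N/i}\,\Theta_N.\tag{4.2}$$

**Theorem 4.1 (Characterization for Markov chains)** *Under Assumption 4.1, for all $N\ge2$,*

$$\Delta_N\le\frac{14\Lambda}{1-\gamma}\,\Theta_N\qquad\text{and}\qquad\Theta_N\le C\big(\Delta_N+N^{-1/2}\big)\log^2N,$$

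*where $C$ depends only on $k,\Lambda,\gamma$.*

The theorem reduces a supremum over functions of $N$ observations to a convex problem over functions of two. The upper bound is a Lindeberg replacement argument. The lower bound uses a quadratic statistic.

**Proof.** *The upper bound.* Put $\tau_0=\Lambda/(1-\gamma)$ and fix $T\in\mathcal T_N$. To a partition of $\{1,\dots,N\}$ into intervals, associate the sample made of independent stationary trajectories on those intervals. The trivial partition gives the chain, and the partition into singletons gives an iid sample.

We pass from the first partition to the second in stages. In each stage, we cut the intervals of length at least two one at a time. An interval of length $b$ is cut into a left half of length $\lfloor b/2\rfloor$ and a right half of length $\lceil b/2\rceil$. Stage $j$, where $2^j<N$, starts with $2^j$ intervals of at most two different lengths.

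Consider the cut of the $i$-th interval of a given length in a given stage. Run its left half backwards from $x$ and its right half forwards from $y$, independently. Let $h(x,y)$ be the resulting mean of $NT$. By the Markov property, the cut changes the mean of $NT$ from $\mathbb Eh(\xi^1,\xi^2)$ to $\langle h,P\otimes P\rangle$.

We claim that $h/\tau_0\in\mathcal H_i$. The bounds on the supremum norms follow from Assumption 4.1.

For the standard deviations, fix $y,y'$. Let $B_1,\dots,B_i$ be the trajectories on the left halves of the first $i$ intervals of this length. After the cut they are iid. Start the current right half at $y$ and at $y'$, and let $\psi(B_1,\dots,B_i)$ be the difference between the two conditional means of $NT$.

The function $\psi$ is symmetric, and $|\psi|\le\tau_0\|y-y'\|$. The centered variables $\mathbb E[\psi\mid B_l]-\mathbb E\psi$ are projections of $\psi$ onto mutually orthogonal subspaces, and they have equal variances. Bessel's inequality gives

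$$i\operatorname{Var}\big(\mathbb E[\psi\mid B_i]\big)\le\tau_0^2\|y-y'\|^2.$$

Now $h(x,y)-h(x,y')$ is the conditional mean of $\psi$ given that $B_i$ ends at $x$. Its variance under $P$ is therefore at most $\tau_0^2\|y-y'\|^2/i$. The same argument with the right halves and $K^*$ treats the other difference in (4.1). This proves the claim.

Summing over all cuts and using (4.2), we obtain

$$N\Delta_N\le\tau_0\Theta_N\sum_{j\ge0:\,2^j<N}2\sum_{i\le2^j}\sqrt{N/i}\le4\tau_0\Theta_N\sum_{j\ge0:\,2^j<N}\sqrt{N2^j}\le14\tau_0N\Theta_N.$$

*The lower bound.* Put $D=\sqrt k$. Fix $h\in\mathcal H_N$, and let $v=\langle h,\mathcal L(\xi^1,\xi^2)-P\otimes P\rangle$. Let $\mathcal C$ denote centering under $P$ in both variables, and set

$$h_0=\mathcal Ch,\qquad h_1=\mathcal C|h_0|.$$

The absolute value will prevent other lags from cancelling lag one.

The differences (4.1) of $h_0$ and of $h_1$ have mean zero, supremum norm at most $4\|x-x'\|$, and $L^2(P)$-norm at most $\|x-x'\|/\sqrt N$. Averaging over $x'$ gives $|h_1|\le4D$ and $\langle|h_0|,P\otimes P\rangle\le D/\sqrt N$. Since all observations have law $P$,

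$$\mathbb Eh_1(\xi^s,\xi^t)=\mathbb E|h_0(\xi^s,\xi^t)|-\langle|h_0|,P\otimes P\rangle\ge v\,\mathbf 1_{\{t=s+1\}}-\frac D{\sqrt N}.\tag{4.3}$$

Choose an integer $2\le\ell\le C\log N$ with $12\Lambda D\gamma^\ell\le N^{-3}$. Assumption 4.1 gives

$$\mathsf{dl}_K(K^l(x,\cdot),P)\le\Lambda D\gamma^l\le\frac1{12N^3}\qquad(l\ge\ell).\tag{4.4}$$

Hence $|\mathbb Eh_1(\xi^s,\xi^t)|\le N^{-3}$ whenever $|s-t|\ge\ell$.

Let $S=NQ_N$ and $S'=NP_N$, and put $U(S)=\langle h_1,S\otimes S\rangle$. The diagonal terms of $U(S)$ and $U(S')$ have equal means. The off-diagonal terms of $U(S')$ have mean zero. By (4.3),

$$\mathbb EU(S)-\mathbb EU(S')\ge(N-1)v-2\ell D\sqrt N-1.\tag{4.5}$$

To bound this difference from above, write

$$U(S)-U(S')=\langle a+b,\,S-S'\rangle,\qquad a(y)=\langle h_1(\cdot,y),S\rangle,\quad b(x)=\langle h_1(x,\cdot),S'\rangle.$$

Let $\mathcal N$ be a maximal $N^{-2}$-separated subset of $\Xi$. It has at most $CN^{2k}$ points. For distinct $y,y'\in\mathcal N$, put

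$$\phi=\frac{h_1(\cdot,y)-h_1(\cdot,y')}{\|y-y'\|}.$$

This function has mean zero and variance at most $1/N$. It is bounded by $4$ and is $8N^2$-Lipschitz. The inequality $e^u\le1+u+u^2$ for $|u|\le1$, together with (4.4), gives

$$\big\langle e^{\pm\phi/4},K^\ell(x,\cdot)\big\rangle\le1+\frac1{16N}+\frac{6N^2}{12N^3}\le1+\frac1N.$$

The same bound holds with $P$ in place of $K^\ell(x,\cdot)$. Thus the sum of $\pm\phi(\xi^t)/4$ over any residue class modulo $\ell$ has exponential moment at most $e$. Jensen's inequality over the $\ell$ classes, followed by Markov's inequality, yields

$$\mathbb P\Big\{\Big|\sum_{t=1}^N\phi(\xi^t)\Big|>4\ell u\Big\}\le2e^{1-u}.$$

The same argument applies to $b$ and the iid sample. By a union bound, with probability at least $1-N^{-2}$ both $a$ and $b$ are $\lambda$-Lipschitz on $\mathcal N$, where $\lambda=C\log^2N$. This holds under every coupling of $S$ and $S'$.

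Both functions are always $4N$-Lipschitz on $\Xi$. On the good event, moving all sample points to $\mathcal N$ gives

$$|U(S)-U(S')|\le2\lambda\big(\|S-S'\|_K+2/N\big)+16.$$

On its complement, the difference is at most $8DN^2$. Taking expectations and then the infimum over couplings, we get

$$\mathbb EU(S)-\mathbb EU(S')\le2\lambda N\Delta_N+C.$$

Combine this with (4.5) and take the supremum over $h$. ■

## 5 Statistical robustness of the DRO models with dependent data

We return to (1.1) on a general space $\Xi$. Let $\xi$ be the real data and $\tilde\xi$ the perceived data. Define $\kappa_n$ and $\tilde\kappa_n$ by (2.1), with reference laws $P$ and $Q$ respectively.

**Theorem 5.1 (Quantitative statistical robustness of model (1.1))** *Assume that $f(x,\cdot)$ is $L$-Lipschitz for every $x\in X$ and that $\vartheta$ is finite. Let $r\ge0$, and let $T_N$ be the optimal value estimator. Then, for all $N$,*

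$$\mathsf{dl}_K\big(\mathcal L(T_N(\xi)),\mathcal L(T_N(\tilde\xi))\big)\le L\,\mathsf{dl}_K(P,Q)+\frac{1792L}N\sum_{n=1}^N(\kappa_n+\tilde\kappa_n).\tag{5.1}$$

*If $\Xi\subset[0,1]^k$ and both sequences satisfy Assumption 3.1 and (3.1), with marginal laws $P$ and $Q$, then the last term is at most $CL\varepsilon_N(k-q)$. The constant $C$ does not depend on $X$, $f$ or $r$.*

**Proof.** We first recall the stability of balls from Pichler and Xu [16]. Let $P'\in\mathcal B(Q_1,r)$ and $s=\mathsf{dl}_K(P',Q_2)$. If $s>r$, then $(r/s)P'+(1-r/s)Q_2$ belongs to $\mathcal B(Q_2,r)$. Its distance from $P'$ is $s-r\le\mathsf{dl}_K(Q_1,Q_2)$. Hence

$$|\vartheta(Q_1)-\vartheta(Q_2)|\le L\,\mathsf{dl}_K(Q_1,Q_2),$$

which gives (1.2). Lemma 2.1(ii) and Theorem 2.1 yield (5.1). The last assertion follows from the bound on $\kappa_n$ in the proof of Theorem 3.1. ■

For iid samples, (5.1) reduces to (1.3). The proof uses only symmetry and (1.2). It therefore also covers the $\zeta$-ball and shortfall risk models, under the conditions for which [18] verifies (1.2).

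The additional term can be necessary even for a single fixed model. In Example 1.1 with $k\ge4$, take $r=0$, let $X$ be the set of 1-Lipschitz functions on $[0,1]^{k-1}$, and put

$$f(x,\xi)=x(\xi_1,\dots,\xi_{k-1})-x(\xi_2,\dots,\xi_k).$$

For the lagged data the sample sum telescopes, so $|T_N|\le\sqrt k/N$. For iid data, take $x$ to be minus the distance to the set of tails $(\xi^t_2,\dots,\xi^t_k)$. The first $k-1$ coordinates of an observation lie within distance $s$ of this set with probability at most $CNs^{k-1}$. Hence $\mathbb ET_N\le-cN^{-1/(k-1)}$, although the two samples have the same marginal law.

Finally, consider the choice of radius. The standard out-of-sample guarantee for (1.1) holds on the event $P\in\mathcal B(Q_N,r)$; see Mohajerin Esfahani and Kuhn [7].

**Proposition 5.1** *Assume: (a) $\Xi\subset[0,1]^k$ with $k\ge3$; (b) Assumption 3.1 holds with almost surely atomless forecasts; (c) $P$ has a bounded density. Let $r_N:=\mathbb E\,\mathsf{dl}_K(P_N,P)$ be computed for iid data. Then, for every $\epsilon\in(0,1)$,*

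$$\mathbb P\{P\in\mathcal B(Q_N,(1+\epsilon)r_N)\}\to1,\qquad\mathbb P\{P\in\mathcal B(Q_N,(1-\epsilon)r_N)\}\to0.$$

**Proof.** The statistic $|\mathsf{dl}_K(Q_N,P)-r_N|$ belongs to $\mathcal T_N$. For iid data, the Efron–Stein inequality bounds its mean by $\sqrt{k/N}$. For the dependent data, its mean is therefore at most $\sqrt{k/N}+\Delta_N$. This is $o(N^{-1/k})$ by Theorem 3.1(ii).

By (c), any $N$ balls of radius $cN^{-1/k}$ carry at most half the mass of $P$, if $c$ is small enough. Thus $r_N\ge cN^{-1/k}/2$. Markov's inequality completes the proof. ■

## 6 Concluding remarks

For symmetric Lipschitz estimators, dependence acts as an extra contamination of size $\Delta_N$, and averages of the forecasts control this size. Since the upper bounds provide couplings, they also apply to symmetric Lipschitz estimators with values in any metric space. This includes optimal solutions whenever they are Lipschitz in the data.

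Three questions remain open. We do not know whether the logarithmic factor in Theorem 4.1 is needed. We have not proved a lower bound matching the logarithm in Theorem 3.1 when $k-q=2$. We also have no two-sided formula for general sequences that are not Markov.
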